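# Random Interference Prices for Global Utility Maximization in Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed interference pricing, each receiver announces its marginal cost of interference and each transmitter pays a linear charge. The resulting algorithm can stop at a local optimum. We ask whether a linear price can convey the whole cost of interference, and show that a random price can. If $e^{\beta u}$ is completely monotone in the interference for each utility $u$, then there is a price distribution under which logit responses exactly preserve the Gibbs distribution of the total utility at inverse temperature $\beta$. The rate utility qualifies for every $\beta$. Both the condition and the distribution are necessary among memoryless schemes in which an on/off transmitter responds monotonically to its total charge. For utilities that are finite at zero and have relative risk aversion at most two, slow cooling with a vanishing smoothing drives the expected total utility to its global maximum. This holds in single-antenna, multi-channel and multiple-input-single-output (MISO) networks. For the sum rate, a variant remains exact with simultaneous beam updates and arbitrarily old prices. Under random update order, in planar networks with bounded density, bounded gains and path-loss exponent above two, its expected time-averaged rate comes within any fixed gap per user of the optimum after a number of announcements per user that is independent of the network size.**

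## I. Introduction

A transmitter in a peer-to-peer wireless network affects many receivers about which it knows little. To allocate power well it needs some account of the harm it causes, and this account should be brief and easy to add up over receivers.

We consider networks in which each user's utility depends on its signal-to-interference-plus-noise ratio (SINR), and powers or beams are to be chosen to maximize the total utility. In the *interference pricing* method of Huang, Berry and Honig [2], each receiver reports its marginal loss per unit of interference. A transmitter then needs only a weighted sum of these prices. It does not need the other users' utilities, or even their number.

Shi, Berry and Honig [1] showed that sequential best responses to current prices never decrease the total utility if the coefficients of relative risk aversion lie in $[0,2]$. The reason is that such utilities are convex in the interference, so that a price describes a tangent lying below the utility. A tangent carries only local information, and the algorithm may stop at a local optimum.

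Here we ask whether one linear price can describe the entire curve. It can if it is drawn at random, with the curve encoded in its Laplace transform. The mean of the random price is the usual price, and its variance is proportional to two minus the risk aversion. We obtain the following results.

- Logit responses to random prices exactly preserve the Gibbs distribution of the total utility, provided that the exponentiated utilities are completely monotone in the interference (Lemma 1). This includes the rate and all Rayleigh-fading averages of nondecreasing utilities (Proposition 2).
- With slow cooling and a vanishing smoothing, the expected total utility tends to the global maximum for every utility in the class of [1] that is finite at zero SINR (Propositions 1 and 4).
- For on/off transmitters that respond monotonically and without memory to their total charge, no other price distribution works, up to the unit of currency. This remains true if a constant-factor error in the Gibbs odds is allowed (Proposition 3).
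- For the sum rate, a variant tolerates arbitrarily old prices (Proposition 6). Under standard planar path-loss assumptions and random update order, it is near-optimal on average after a bounded number of announcements per user (Corollary 1). Our bound on this number is exponential in a power of the inverse gap.

Gibbs sampling and annealing are applied to power control in [3]–[7]. The closest work is the GLAD algorithm [3], which handles arbitrary utilities. There each receiver broadcasts two numbers, and each transmitter decodes all of them and evaluates the system utility. Its variant with outdated messages is proved to have a limiting distribution, whose optimality is assessed by simulation. The sum of inverse SINRs treated in [7] is the boundary case in which our prices have zero variance. With continuous powers, marginal prices supply the gradient and could drive the annealing method of [8], which needs vanishing step sizes. A deterministic counterpart of our sum-rate variant is the interference-conjugate transform [9], whose guarantee is stationarity.

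Our construction is an instance of data augmentation [10]. Related auxiliary variables appear in [11], [12], and the parallel between convex envelopes and Laplace mixtures is developed in [13]. Logarithmic cooling follows [14]. The size-independent bound combines the free-energy method of [15], [16] with the shifted grid of [17]. To our knowledge, random interference prices, their uniqueness, and the resulting guarantees with old prices are new.

Section II treats single-antenna networks and Section III treats MISO networks. Section IV considers less frequent price updates, and Section V concludes.

## II. Single Antenna Networks

### A. System Model

There are $K$ transmitter/receiver pairs, and $h_{ij}$ is the gain from transmitter $i$ to receiver $j$. With noise power $n_0>0$, the SINR of user $i$ is

$$\gamma_i=\frac{S_i}{I_i},\qquad S_i=p_ih_{ii},\qquad I_i=n_0+\sum_{j\ne i}p_jh_{ji}.$$

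The power $p_i$ lies in a compact set $\mathcal P_i\subseteq[0,P_i^{max}]$, such as the whole interval or a finite set of levels. We fix a probability measure $\nu_i$ with support $\mathcal P_i$ and write $\nu=\prod_i\nu_i$. The largest interference-free SINR of user $i$ is denoted by $\bar\gamma_i$ and assumed positive.

Each utility $u_i$ is twice differentiable on $(0,\infty)$ with $u_i'>0$. Concavity is not needed. We set $u_i(0)=u_i(0+)$, and if this is $-\infty$ we assume that $S_i>0$ almost surely under $\nu_i$. The goal is to attain

$$U^*=\max_{\mathbf p}U(\mathbf p),\qquad U=\sum_{i=1}^K u_i(\gamma_i).$$

The marginal price and the coefficient of relative risk aversion are

$$\pi_i^o=-\frac{\partial u_i}{\partial I_i}=\frac{\gamma_iu_i'(\gamma_i)}{I_i},\qquad K_i(\gamma)=-\frac{\gamma u_i''(\gamma)}{u_i'(\gamma)}.$$

Differentiating again gives $\partial^2u_i/\partial I_i^2=(2-K_i)\pi_i^o/I_i$. Thus $K_i\le2$ means that $u_i$ is convex in $1/\gamma$.

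Given prices $\pi_j$, the charge to user $i$ per unit of power is

$$C_i=\sum_{j\ne i}\pi_jh_{ij}.$$

With reciprocal channels, this sum can be measured over the air [18]. In the distributed pricing (DP) algorithm of [1], $\pi_j=\pi_j^o$ and one user at a time maximizes $u_i-p_iC_i$.

The charge based on marginal prices need not determine the best action. Take rate utilities and $n_0=1$. Let user 0 choose $p_0\in\{0,1\}$, receive no interference, and earn rate $\log3.1$ when on. Compare two networks in which the remaining users have fixed powers and hear only user 0.

| Other users | $C_0$ when off | $C_0$ when on | Rate lost when user 0 turns on |
|---|---|---|---|
| One, with $S_j=4$, $h_{0j}=5$ | $4$ | $1/3$ | $\log 3$ |
| Four, with $S_j=1/2$, $h_{0j}=3$ | $4$ | $1/3$ | $\log(256/81)$ |

Since $3<3.1<256/81$, user 0 should be on in the first network and off in the second. A transmitter that observes only its own link and $C_0$ cannot tell them apart, even with memory and randomization. We therefore randomize the prices.

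### B. Random Interference Pricing

For $\beta>0$, call a utility $u$ *$\beta$-priceable* if there is a measure $m$ on $[0,\infty)$ such that

$$e^{\beta u(\gamma)}=\int e^{-\beta\theta/\gamma}\,m(d\theta)\qquad\text{for all }\gamma>0. \tag{1}$$

A receiver with such a utility and SINR $\gamma=S/I$ announces

$$\pi=\theta/S,\qquad \theta\sim e^{-\beta u(\gamma)-\beta\theta/\gamma}\,m(d\theta). \tag{2}$$

If $S=0$, it announces zero. By (1), for every $I'>0$,

$$\mathbb E\,e^{-\beta\pi(I'-I)}=e^{\beta[u(S/I')-u(S/I)]}. \tag{3}$$

This identity takes the place of the tangent inequality in [1]. Differentiating its logarithm at $I'=I$ gives, for user $i$,

$$\mathbb E\,\pi_i=\pi_i^o,\qquad \operatorname{Var}\pi_i=\frac{(2-K_i(\gamma_i))\,\pi_i^o}{\beta I_i}. \tag{4}$$

So the bound $K_i\le2$ of [1] reappears as the requirement that a variance be nonnegative.

The *random distributed pricing* (RDP) algorithm is as follows:

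1) Each user $i$ draws an initial power from $\nu_i$.
2) The receivers independently draw prices according to (2) and announce them.
3) One user $i$, chosen uniformly at random, draws a new power from the logit distribution proportional to
$$\exp\big(\beta[u_i(\gamma_i(p_i,\mathbf p_{-i}))-p_iC_i]\big)\,\nu_i(dp_i). \tag{5}$$
4) Return to step 2).

The messages have the same form as in the DP algorithm, and the bracket in (5) is the DP objective.

Utilities with $K_i\le2$ need not be priceable, but they can be approximated by priceable ones. Suppose that $u(0)$ is finite and that $u$ is convex in $1/\gamma$ on $(0,\bar\gamma]$. Take a dense sequence $s_1,s_2,\dots$ in this interval, and define

$$\ell_0(\gamma)=u(0),\qquad \ell_k(\gamma)=u(s_k)-s_k^2u'(s_k)\Big(\frac1\gamma-\frac1{s_k}\Big),$$

$$u^\beta=\frac1\beta\log\sum_{k\ge0}2^{-k-1}e^{\beta\ell_k}. \tag{6}$$

For $k\ge1$, $\ell_k$ is a tangent in the variable $1/\gamma$. By convexity its intercept is at most that of the tangent at $\bar\gamma$, so the sum converges for all $\gamma$ and $u^\beta$ is $\beta$-priceable. On $[0,\bar\gamma]$ we have $\sup_k\ell_k=u$, and monotonicity of power means gives

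$$u(0)-\frac{\log2}{\beta}\le u^\beta\le u,\qquad u^\beta\uparrow u\ \text{ as }\beta\uparrow\infty. \tag{7}$$

If $u$ is already priceable for every $\beta$, we take $u^\beta=u$ instead. Write $U^\beta=\sum_iu_i^\beta$, and let $D$ denote relative entropy.

*Proposition 1:* Suppose that, for each $i$, $u_i(0)$ is finite and $K_i\le2$ on $(0,\bar\gamma_i]$. Let $1\le\beta_n\uparrow\infty$ with $\beta_n=o(\log n)$. Run the RDP algorithm in rounds of $K$ updates, using $\beta_n$ and the utilities $u_i^{\beta_n}$ in round $n$. If $\rho_n$ is the distribution of the powers at the start of round $n$, then

$$F_n=\mathbb E_{\rho_n}U^{\beta_n}-\frac{D(\rho_n\|\nu)}{\beta_n}$$

is nondecreasing and converges to $U^*$. Since $F_n\le\mathbb E_{\rho_n}U\le U^*$, the total utility converges to $U^*$ in mean.

The monotone quantity is now a lower bound on the expected utility, and its limit is the global optimum. Fast convergence in all networks should not be expected, because sum-rate maximization is NP-hard [19]. The proof rests on the following lemma.

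*Lemma 1:* If every utility is $\beta$-priceable, then steps 2) and 3) form a reversible transition for the Gibbs distribution $\mu_\beta\propto e^{\beta U}\nu$.

Thus the linear charge introduces no bias, however large the change in power. Both results are proved in Appendix A.

### C. Priceable Utilities and Uniqueness of the Prices

A smooth function $f$ on $(0,\infty)$ is *completely monotone* if $(-1)^kf^{(k)}\ge0$ for all $k\ge0$. By Bernstein's theorem, these are exactly the Laplace transforms of measures on $[0,\infty)$, and the measure is unique. The class is closed under sums, products and finite pointwise limits [20, Ch. 1]. Hence $u$ is $\beta$-priceable exactly when $e^{\beta u(1/z)}$ is completely monotone in $z$.

*Proposition 2:* A utility with $u(0)$ finite is priceable for every $\beta>0$ if and only if $u(\gamma)=\mathbb E\,w(X\gamma)$, where $w:[0,\infty)\to\mathbb R$ is nondecreasing and $X$ is exponential with mean one.

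*Proof:* Let $\varphi(z)=u(1/z)-u(0)$, which vanishes at infinity. Since

$$\mathbb E\,w(X/z)=w(0+)+\int_{(0,\infty)}e^{-\theta z}\,dw(\theta),$$

the representation exists exactly when $\varphi$ is completely monotone. In that case $e^{\beta\varphi}$ is completely monotone by its power series. Conversely, if $e^{\beta\varphi}$ is completely monotone for every $\beta$, then so is the nonnegative function $(e^{\beta\varphi}-1)/\beta$, which tends to $\varphi$ as $\beta\to0$. ∎

Rayleigh fading on the direct link therefore makes any nondecreasing utility with finite averages priceable, including step and sigmoidal utilities. The rate $\log(1+\gamma)$ corresponds to $dw=(1-e^{-\theta})\,d\theta/\theta$.

The $\alpha$-fair utility $\gamma^{1-\alpha}/(1-\alpha)$, read as $\log\gamma$ at $\alpha=1$, is priceable for every $\beta$ when $0\le\alpha\le2$. For $\alpha<1$ this follows from Proposition 2. For $\alpha=1$ the price has a gamma distribution. For $1<\alpha\le2$ it follows from complete monotonicity of $e^{-cz^{\alpha-1}}$, $c>0$ [20, Ch. 3]. For $\alpha>2$, (4) rules out every $\beta$.

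We next show that a different response rule does not avoid condition (1). A *test network* has an on/off user 0, which receives no interference and gains a fixed utility $g$ when on. It interferes with $n\ge0$ users that have fixed powers and utility $u$. Their signal powers $S_j>0$, background levels $I_j\ge n_0$ and gains $h_{0j}>0$ are arbitrary. A *monotone pricing scheme* consists of the following, all independent of the test network:

- A distribution on $[0,\infty)$ for each $(S,I)$. At every step the receivers independently draw prices from the distributions for their current signal and interference.
- A nonincreasing probability $q_{on}(C_0)$ that user 0 turns on when it is off.
- A nondecreasing probability $q_{off}(C_0)$ that it turns off when it is on, with $q_{off}(0)>0$.

No continuity or moment conditions are imposed.

*Proposition 3:* Fix $\beta>0$ and $\Lambda<\infty$. Suppose that under a monotone pricing scheme, in every test network, the stationary odds that user 0 is on are within a factor $\Lambda$ of $e^{\beta(U_{on}-U_{off})}$. Then $u$ is $\beta$-priceable, and after multiplication by a single constant the prices are distributed as in (2).

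By Lemma 1, the rules (2) and (5), with $\nu_0$ uniform, attain $\Lambda=1$. Priceability is therefore necessary and sufficient. The proof, in Appendix B, first uses many weakly affected receivers to show that $q_{on}$ decays exponentially. Many copies of one receiver then reveal the Laplace transform of its price.

### D. Generalization to Multi-channel Networks

Suppose that there are $M$ channels and that $u_i=\sum_{l=1}^M u_i^l(\gamma_i^l)$. Each receiver now draws an independent price $\pi_i^l$ on each channel. The updating user draws its whole power vector from (5), with charge $\sum_lp_i^l\sum_{j\ne i}\pi_j^lh_{ij}^l$. The support of $\nu_i$ is the set of feasible power vectors, so the total power constraint holds at every step. Convergence is covered by Proposition 4 below.

## III. MISO Networks

### A. System Model

Each transmitter now has $N$ antennas and selects a beam $\mathbf v_i$ from a compact subset of the ball $|\mathbf v_i|^2\le P_i^{max}$. This subset is the support of $\nu_i$ and may be the ball itself or a finite codebook. With channel vectors $\mathbf h_{ij}$,

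$$S_i=|\mathbf v_i^\dagger\mathbf h_{ii}|^2,\qquad I_i=n_0+\sum_{j\ne i}|\mathbf v_j^\dagger\mathbf h_{ji}|^2.$$

### B. MISO Random Distributed Pricing Algorithm

The receivers still announce the scalar prices (2). In step 3), user $i$ draws its beam from the distribution proportional to

$$\exp\big(\beta[u_i(\gamma_i)-\mathbf v_i^\dagger\mathbf C_i\mathbf v_i]\big)\,\nu_i(d\mathbf v_i),\qquad \mathbf C_i=\sum_{j\ne i}\pi_j\mathbf h_{ij}\mathbf h_{ij}^\dagger.$$

*Proposition 4:* Lemma 1 and Proposition 1 hold for MISO networks. They also hold for multi-channel networks when their hypotheses are imposed on each $u_i^l$.

Appendix A treats the three models together.

## IV. Variations on the Update Rule

So far, every update has required a fresh price from every receiver. For logarithmic utilities, [1] allows several users to update on one set of prices. The same is true of the RDP algorithm, and only for these utilities.

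*Proposition 5:* Let all users have the same $\beta$-priceable utility $u$, and let all of them carry out step 3) simultaneously. Then $\mu_\beta$ is invariant in every network if and only if $u(\gamma)=c\log\gamma+c'$ for constants $c>0$ and $c'$.

For the rate utility $u_i=\log(1+\gamma_i)$, a small change restores exactness. We state it for MISO networks, which include the case $N=1$. Let $\beta$ be a positive integer. In the *asynchronous RDP* algorithm, the $2K$ nodes use the following rules.

1) Receiver $i$ draws $k_i\sim\text{Binomial}(\beta,\gamma_i/(1+\gamma_i))$ and reports it to its own transmitter. It announces
$$\pi_i=\frac{X_1+\cdots+X_{k_i}}{\beta I_i},$$
where the $X$'s are independent exponentials with mean one.
2) Transmitter $i$ uses the latest $k_i$ and the latest prices to draw its beam from the distribution proportional to
$$|\mathbf v_i^\dagger\mathbf h_{ii}|^{2k_i}\exp(-\beta\,\mathbf v_i^\dagger\mathbf C_i\mathbf v_i)\,\nu_i(d\mathbf v_i),$$
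with $0^0=1$.

In each time slot, either a set of receivers or a set of transmitters updates. Messages are delivered before the next slot and remain in force until replaced.

*Proposition 6:* For rate utilities, any initial state, and any fixed schedule of this form in which every node updates infinitely often, the distribution of the beams converges to $\mu_\beta$ in total variation.

There is no bound on the age of a price. In particular, all transmitters may update together, a schedule under which [1] reports numerical oscillation of the DP algorithm with rate utilities.

We next bound the number of announcements needed to reach a target rate. Let $a_{ij}=P_i^{max}|\mathbf h_{ij}|^2/n_0$. Choose $\Gamma\ge\max_i\sum_{j=1}^Ka_{ij}$ and put $R=\log(1+\Gamma)$. For a partition of the users into cells, let

$$\chi=\frac1K\sum_{(i,j)\text{ in different cells}}a_{ij}.$$

*Proposition 7:* Consider rate utilities, with each $\nu_i$ uniform on the power ball. Start with beams drawn from $\nu$ and all $k_i=\pi_i=0$. In each slot, let one of the $2K$ nodes, chosen uniformly and independently, update. Let $\bar U_n$ be the expected sum rate averaged over times $0,\dots,2Kn-1$. For every partition into cells of at most $L$ users,

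$$\frac{U^*-\bar U_n}{K}\le\frac{1+2N\log(1+4\beta\Gamma)}{\beta}+2\chi+LR\,e^{\beta RL}\sqrt{\frac{\beta R}{n}}. \tag{8}$$

In $2Kn$ slots each receiver makes $n$ announcements on average. The partition appears only in the analysis and need not be known to the users.

*Corollary 1:* Suppose that the users have positions in the plane, with at most $\lambda$ in any unit square. Suppose also that $a_{ij}\le a(1+d_{ij})^{-\zeta}$, where $d_{ij}$ is the distance between users $i$ and $j$ and $\zeta>2$. In the setting of Proposition 7, for each $\epsilon>0$ there are $\beta$ and $n$, depending only on $(\epsilon,\lambda,a,\zeta,N)$, such that

$$\bar U_n\ge U^*-\epsilon K\qquad\text{for every }K.$$

The chain need not have mixed by this time. It suffices that most cells are close to equilibrium given their surroundings. Propositions 5 and 6 are proved in Appendix C, and the last two results in Appendix D.

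## V. Conclusions

A deterministic interference price describes a tangent to the utility, while a random price can describe the whole curve. Complete monotonicity plays the role for exact Gibbs sampling that convexity plays for monotonic ascent in [1], and it is necessary among monotone on/off pricing schemes. Random prices lead to the global optimum in mean when the risk aversion is at most two and the utilities are finite at zero. For the sum rate, they also permit exact sampling with old prices.

The number of announcements in Corollary 1 does not grow with the network, but our bound is too large to guide a practical choice of parameters. Sharper bounds, and a converse for continuous power sets, remain open.

## Appendix A

Let $x_i$ denote the power, power vector or beam of user $i$, and let $I_{ij}(x_i)\ge0$ be the interference it causes at receiver $j$. Its charge is $b_i(x_i)=\sum_{j\ne i}\pi_jI_{ij}(x_i)$. With several channels, sums and products over receivers also run over channels.

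*Proof of Lemma 1:* Let $m_S$ be the image of $m$ under $\theta\mapsto\theta/S$, and let $m_0=e^{\beta u(0)}\delta_0$. By (2), the price distribution is

$$e^{-\beta u(S/I)}\,e^{-\beta\pi I}\,m_S(d\pi).$$

Draw $x$ from $\mu_\beta$, fix the updating user $i$, and condition on $x_{-i}$. This fixes $S_j$ for $j\ne i$. The factors $e^{\beta u_j}$ cancel, so the joint distribution of $x_i$ and the other users' prices is proportional to

$$e^{\beta u_i}\,\nu_i(dx_i)\prod_{j\ne i}e^{-\beta\pi_jI_j}\,m_{j,S_j}(d\pi_j).$$

The product depends on $x_i$ only through $e^{-\beta b_i(x_i)}$. Hence, given $x_{-i}$ and these prices, $x_i$ has exactly the distribution used in step 3). The old and new actions are thus conditionally independent and identically distributed, which proves reversibility. ∎

*Proof of Propositions 1 and 4:* Let $\Delta_i=u_i(\bar\gamma_i)-u_i(0)+1$, summed over channels if there are several, and let $\Delta=\sum_i\Delta_i$. By (7), $u_i^\beta$ varies by at most $\Delta_i$ on $[0,\bar\gamma_i]$ when $\beta\ge1$. In this proof $\mu_\beta\propto e^{\beta U^\beta}\nu$.

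Because $b_i\ge0$, the density of the new action $x_i'$ with respect to $\nu_i$, given the prices, is at least $e^{-\beta\Delta_i}e^{-\beta b_i(x_i')}$. Average over the independent prices, using (3) with $I'=I_j+I_{ij}(x_i')$. The resulting density is at least $e^{-\beta\Delta}$.

A round selects every user exactly once with probability $K!/K^K\ge e^{-K}$. Also, $\nu\ge e^{-\beta\Delta}\mu_\beta$. The transition kernel $P_n$ of round $n$ therefore satisfies

$$P_n(x,\cdot)\ge\delta_n\mu_{\beta_n},\qquad \delta_n=e^{-K-(K+1)\Delta\beta_n}.$$

Write $P_n=\delta_n\mu_{\beta_n}+(1-\delta_n)Q_n$. By Lemma 1, the Markov kernel $Q_n$ preserves $\mu_{\beta_n}$. Convexity of $D$ and the data processing inequality give

$$D(\rho_{n+1}\|\mu_{\beta_n})\le(1-\delta_n)\,D(\rho_n\|\mu_{\beta_n}). \tag{9}$$

Put $\Phi_\beta=\beta^{-1}\log\int e^{\beta U^\beta}d\nu$. For any distribution $\rho$,

$$\mathbb E_\rho U^\beta-\frac{D(\rho\|\nu)}\beta=\Phi_\beta-\frac{D(\rho\|\mu_\beta)}\beta.$$

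The left side is nondecreasing in $\beta$ by (7), and $F_1$ is finite because $\rho_1=\nu$. Hence (9) implies

$$F_{n+1}\ge F_n+\delta_n(\Phi_{\beta_n}-F_n)\ge F_n. \tag{10}$$

For each fixed $\beta'$, the function $U^{\beta'}$ is continuous and $\nu$ has full support, so $\liminf_{\beta\to\infty}\Phi_\beta\ge\max U^{\beta'}$. Letting $\beta'\to\infty$ and using $\Phi_\beta\le U^*$ gives $\Phi_\beta\to U^*$.

Finally, $\delta_n=n^{-o(1)}$, so $\sum_n\delta_n=\infty$. If $\lim F_n<U^*$, then (10) would make $F_n$ unbounded, which is impossible. ∎

## Appendix B

*Proof of Proposition 3:* Let $r_j=\exp\big(\beta[u(S_j/(I_j+h_{0j}))-u(S_j/I_j)]\big)$, so that the Gibbs odds are $e^{\beta g}\prod_jr_j$. Let $C$ and $C'$ be the random values of $C_0$ when user 0 is off and on, respectively. The stationary odds are $\mathbb E\,q_{on}(C)/\mathbb E\,q_{off}(C')$, and the denominator lies in $[q_{off}(0),1]$. Hence in every test network

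$$c_1\prod_jr_j\le\mathbb E\,q_{on}(C)\le c_2\prod_jr_j, \tag{11}$$

where $c_1=q_{off}(0)e^{\beta g}/\Lambda$ and $c_2=\Lambda e^{\beta g}$.

Fix one pair $(S,I)$. Let $\pi^o>0$ be its marginal price and $\bar\pi\in[0,\infty]$ the mean of its announced price. Take $n$ such receivers with $h_{0j}=\tau/n$, where $\tau>0$. As $n\to\infty$, we have $\prod_jr_j\to e^{-\beta\tau\pi^o}$, and $C\to\tau\bar\pi$ almost surely by the law of large numbers.

If $\bar\pi$ were $0$ or $\infty$, the limit of $\mathbb E\,q_{on}(C)$ would not depend on $\tau$, contradicting (11). Thus $\kappa=\beta\pi^o/\bar\pi$ is positive and finite. Passing to the limit in (11) gives

$$c_1e^{-\kappa y}\le q_{on}(y)\le c_2e^{-\kappa y} \tag{12}$$

at every continuity point $y=\tau\bar\pi$ of $q_{on}$. Monotonicity extends (12) to all $y>0$, and the network with $n=0$ gives it at $y=0$.

Now take $n$ copies of a receiver with arbitrary $(S,I)$, gain $h>0$, and corresponding ratio $r$. By (11), (12) and independence,

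$$\frac{c_1}{c_2}\le\left(\frac{\mathbb E\,e^{-\kappa h\pi}}{r}\right)^n\le\frac{c_2}{c_1}\qquad\text{for all }n.$$

It follows that

$$\mathbb E\,e^{-\kappa h\pi}=e^{\beta[u(S/(I+h))-u(S/I)]}\qquad\text{for all }h>0.$$

Hence $e^{\beta u(1/z)}$ is completely monotone on $(I/S,\infty)$. Since $I/S$ can be arbitrarily small, $u$ is $\beta$-priceable. By (3) and uniqueness of Laplace transforms, $\kappa\pi/\beta$ has the distribution (2). ∎

## Appendix C

*Proof of Proposition 5:* If $u=c\log\gamma+c'$, then $m_S(d\pi)$ is a constant multiple of $S^{c\beta}\pi^{c\beta-1}d\pi$. Given all the prices, actions drawn from $\mu_\beta$ are therefore independent, with distributions proportional to $S_i^{c\beta}e^{-\beta b_i(x_i)}\nu_i(dx_i)$. These are the distributions of step 3), so a simultaneous update preserves $\mu_\beta$. With several channels the same argument applies, with one factor $S^{c\beta}$ per channel.

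Conversely, take two single-antenna users, each with two positive power levels, and let $h_{12}>0=h_{21}$. Draw $(p_1,p_2)$ from $\mu_\beta$, and let $(p_1',p_2')$ be the updated powers. User 2 pays nothing, so given $p_1$, its new power has distribution $\mu_\beta(\cdot\mid p_1)$ and is independent of $p_1'$.

Let $\phi(p_1)=\mu_\beta(p_2\text{ is high}\mid p_1)$. Invariance requires $\phi(y)=\mathbb E[\phi(p_1)\mid p_1'=y]$ at both levels $y$. All four values of $(p_1,p_1')$ have positive probability, so $\phi$ is constant. As the levels and gains are arbitrary, $u(S/I)-u(S'/I)$ is independent of $I>n_0$ for all $S,S'>0$. Thus $u(e^t)$ is affine in $t$. ∎

*Proof of Proposition 6:* Let $\tau_0=\delta_0$, and for $k\ge1$ let $\tau_k(d\pi)=\beta^k\pi^{k-1}d\pi/(k-1)!$. Then $\int e^{-\beta\pi I}\tau_k(d\pi)=I^{-k}$. Define a distribution on beams, counts and prices by

$$\bar\mu=\frac1Z\,\nu(d\mathbf v)\prod_j\binom{\beta}{k_j}S_j^{k_j}e^{-\beta\pi_jI_j}\,\tau_{k_j}(d\pi_j). \tag{13}$$

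Integrating the $j$th factor over $\pi_j$ and summing over $k_j$ gives $(1+\gamma_j)^\beta$. The beam marginal is therefore $\mu_\beta$, and $Z=\int e^{\beta U}d\nu$.

Given the beams, the pairs $(k_j,\pi_j)$ are independent and distributed according to rule 1). Given these pairs, the beams are independent and distributed according to rule 2). Every slot thus preserves $\bar\mu$.

Run two copies of the algorithm with common random numbers, one started from $\bar\mu$. A receiver draws $k_j=0$ with probability $(1+\gamma_j)^{-\beta}\ge e^{-\beta R}$. We may therefore attach an independent coin to each receiver update which, with probability $e^{-\beta R}$, forces $k_j=\pi_j=0$ in both copies.

Divide time into windows in which every receiver updates and afterwards every transmitter updates. In a window, mark each receiver's last update, and also its last update before the last update of each transmitter. At most $K^2+K$ updates are marked.

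If all marked updates are forced, both copies end the window with zero counts and prices, and with the same beams drawn from $\nu$. This has probability at least $e^{-\beta R(K^2+K)}$, independently in each window. The copies therefore coalesce almost surely, which proves convergence in total variation. ∎

## Appendix D

*Proof of Proposition 7:* Write $\|\rho-\rho'\|=\sup_A|\rho(A)-\rho'(A)|$. Let $G_\omega$ be the update kernel of node $\omega$. It resamples that node's variables from their conditional distribution under (13). Let $\rho_t$ be the distribution of the state at time $t$, and let $\bar\rho$ be its average over the first $T=2Kn$ times.

*Step 1: single nodes.* Initially $D(\rho_0\|\bar\mu)=\log Z\le\beta KR$. The chain rule gives

$$D(\rho\|\bar\mu)=D(\rho G_\omega\|\bar\mu)+D(\rho\|\rho G_\omega).$$

By convexity of $D$ and Pinsker's inequality,

$$D(\rho_{t+1}\|\bar\mu)\le D(\rho_t\|\bar\mu)-\frac1K\sum_\omega\|\rho_t-\rho_tG_\omega\|^2.$$

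Summing over $t$ and applying the Cauchy–Schwarz inequality,

$$\sum_\omega\|\bar\rho-\bar\rho G_\omega\|\le\frac1T\sqrt{2KT\cdot\beta K^2R}=K\sqrt{\frac{\beta R}{n}}. \tag{14}$$

*Step 2: cells.* For a cell $B$, let $G_B$ resample all variables of its users jointly from their conditional distribution under $\bar\mu$. Let $Q_B$ update each receiver in $B$ once and then each transmitter in $B$ once.

With probability at least $e^{-\beta RL}$, all these receivers draw zero. The distribution of the outcome then depends only on the variables outside $B$. So for fixed outside variables, $Q_B$ contracts total variation by a factor of at most $1-e^{-\beta RL}$. The distributions $\bar\rho$ and $\bar\rho G_B$ have the same marginal outside $B$, and $G_BQ_B=G_B$. Hence

$$\|\bar\rho Q_B-\bar\rho G_B\|\le(1-e^{-\beta RL})\,\|\bar\rho-\bar\rho G_B\|.$$

Markov kernels do not increase total variation, so telescoping gives $\|\bar\rho-\bar\rho Q_B\|\le\sum_{\omega\in B}\|\bar\rho-\bar\rho G_\omega\|$. The triangle inequality and (14) now yield

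$$\sum_B\|\bar\rho-\bar\rho G_B\|\le Ke^{\beta RL}\sqrt{\frac{\beta R}{n}}. \tag{15}$$

*Step 3: rate of a resampled cell.* Let $V_B$ be the sum rate of the users in $B$, and let $U_B$ be their sum rate with all other transmitters silent. The partial derivatives of $\log(1+S/I)$ are at most $1/n_0$ in magnitude, so

$$V_B\ge U_B-\sum_{i\notin B,\,j\in B}a_{ij}.$$

Under $G_B$, the beams in $B$ have density proportional to $e^{\beta(V_B-b)}$ with respect to $\nu_B=\prod_{i\in B}\nu_i$, where

$$0\le b=\sum_{i\in B,\,j\notin B}\pi_j|\mathbf v_i^\dagger\mathbf h_{ij}|^2\le\sum_{i\in B,\,j\notin B}n_0\pi_ja_{ij}.$$

For a density proportional to $e^{\beta H}$, nonnegativity of relative entropy gives $\mathbb EH\ge\beta^{-1}\log\int e^{\beta H}d\nu_B$. Moreover, each announced price has conditional mean $\gamma_j/((1+\gamma_j)I_j)\le1/n_0$, so $\mathbb E_{\bar\rho}[n_0\pi_j]\le1$. Therefore

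$$\mathbb E_{\bar\rho G_B}V_B\ge\frac1\beta\log\int e^{\beta U_B}d\nu_B-\sum_{i\in B,\,j\notin B}(a_{ij}+a_{ji}). \tag{16}$$

Let $(\mathbf v_i^*)_{i\in B}$ maximize $U_B$, and put $s=1/(1+4\beta\Gamma)$. The beams $(1-s)\mathbf v_i^*+s\mathbf w_i$, with $\mathbf w_i$ in the power ball, form a set of $\nu_B$-measure $s^{2N|B|}$. On this set, the power received from $i$ at $j$ differs from its value under $\mathbf v_i^*$ by at most $4sn_0a_{ij}$. Hence $U_B\ge\max U_B-4s\Gamma|B|$ there, and

$$\frac1\beta\log\int e^{\beta U_B}d\nu_B\ge\max U_B-|B|\,\frac{1+2N\log(1+4\beta\Gamma)}{\beta}. \tag{17}$$

Removing interference cannot reduce a rate, so $\sum_B\max U_B\ge U^*$. Also, $0\le V_B\le LR$ implies

$$\mathbb E_{\bar\rho}V_B\ge\mathbb E_{\bar\rho G_B}V_B-LR\,\|\bar\rho-\bar\rho G_B\|.$$

Summing over cells and using (15)–(17) gives (8). ∎

*Proof of Corollary 1:* Fix $0<\sigma<\min(1,\zeta-2)$. The density bound makes $\sum_j(1+d_{ij})^{\sigma-\zeta}$ bounded uniformly in $i$ and $K$. In particular, $\Gamma$ can be chosen to depend only on $(\lambda,a,\zeta)$.

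Partition the plane by a uniformly shifted square grid of integer side $\ell$. Each cell holds at most $\lambda\ell^2$ users. Users $i$ and $j$ are separated with probability at most $\min(1,2d_{ij}/\ell)\le(2d_{ij}/\ell)^\sigma$. Some shift therefore has $\chi=O(\ell^{-\sigma})$, uniformly in $K$. Choose $\beta$, then $\ell$, and then $n$, so that each term in (8) is at most $\epsilon/3$. ∎
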